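# A Short Proof of the Trajectory-Dependent Generalization Bound for Pairwise Learning with φ-Mixing Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu *et al.* [2025] bounded the generalization error of pairwise learning with φ-mixing samples by the Minkowski dimension of the optimization trajectory, at all covering scales below an unspecified threshold. This paper proves their theorem in a few lines, with the same constants, an explicit threshold and probability one. Only boundedness of the loss is needed, because below our threshold the bound exceeds every possible generalization error. We then show that no proof can do essentially better under the same assumptions: the threshold is optimal, including the constant in its exponent, and the bound can fail at scale $n^{-1/2}$. Finally, a short separate argument gives a version that is valid at every scale, at the cost of a mutual information term.

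## 1 Introduction

Ranking, metric learning and gradient learning all minimize a loss that depends on two observations. For such problems, Liu *et al.* [2025, Theorem 1] stated a generalization bound that allows dependent samples and measures capacity by the fractal dimension of the trajectory. The bound involves a covering scale $\delta$. It is asserted for all $\delta$ below some threshold $\delta_{n,\gamma,\epsilon}$, which may depend on the sample size $n$.

As described in their main text, the proof combines a rearrangement lemma for U-statistics, Rademacher complexity, McDiarmid's inequality for mixing processes, a covering argument and Egoroff's theorem. (Their technical appendix was not available to us.) None of these tools is needed for the theorem. Our contributions are as follows.

- *An elementary proof of the full statement.* The bound contains the term $\epsilon\log(1/\delta)/n$ under a square root. Once $\delta$ is exponentially small in $n$, this term alone makes the bound larger than the range of the loss. This is the entire proof (Theorem 1).
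- *Optimality of the threshold, and a repair.* One might expect a longer proof to reach useful scales. We show that this is impossible in general, even for i.i.d. samples and a Lipschitz loss (Theorem 2). Useful scales become available when the dependence of the trajectory on the data is included in the bound (Theorem 3).

Table 1 compares these statements. The proof of Theorem 1 does not use the other two theorems.

| Ref. | Scales | Technique |
|---|---|---|
| Liu *et al.* [2025] | Below an unspecified threshold | Rearrangement, Rademacher complexity, concentration, covering, Egoroff |
| Theorem 1 (same bound) | Below an explicit, asymptotically optimal threshold | Boundedness of the loss |
| Theorem 3 (added information term) | Any fixed scale | Concentration, union bound |

Table 1: Trajectory-dependent bounds for pairwise learning with φ-mixing samples.

## 2 Related Work

### 2.1 Generalization Bounds via Fractal Dimension

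**Fixed and Random Hypothesis Sets.** Şimşekli *et al.* [2021] connected generalization with the dimension of optimization trajectories. The closest predecessor of the theorem studied here is Theorem 3.4 of Dupuis *et al.* [2023]. It has the same form and quantifiers, but concerns a *fixed* hypothesis set, a pointwise loss and i.i.d. data. For data-dependent sets, their Theorem 3.5 adds a total mutual information term, following Hodgkinson *et al.* [2022]. Our Theorem 3 adapts that result.

**The Role of the Scale.** The dependence of the threshold on $n$ is a recognized obstacle. Dupuis *et al.* [2024] obtain rates by assuming that the limit defining the dimension is uniform in $n$; see also the survey of Leroux *et al.* [2026]. Hodgkinson *et al.* [2022] pointed out that finite trajectories have dimension zero, and Tan *et al.* [2024] found experimental settings in which dimension fails to track generalization. We are not aware of an earlier simplification of the theorem of Liu *et al.* [2025], or of a determination of its threshold.

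### 2.2 Concentration for φ-Mixing Samples

Kontorovich and Ramanan [2008] proved bounded-difference inequalities for dependent variables by the martingale method. Mohri and Rostamizadeh [2010] gave the φ-mixing form used in learning theory. Lemma 1 below is the U-statistic case together with a bias estimate. We prove it directly and use it only for Theorem 3.

## 3 Preliminaries

This section fixes the setting, which is that of Liu *et al.* [2025].

### 3.1 Pairwise Learning with Dependent Samples

Let $\{\mathbf z_i\}_{i\ge1}$ be a process in a Borel set $\mathcal Z\subset\mathbb R^{p+1}$ with common marginal law $\mu$. The sample is $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_n)$, where $n\ge2$ so that pairs exist.

**Definition 1.** *The mixing coefficients are*
$$\varphi(k)=\sup|\mathbb P(A\mid C)-\mathbb P(A)|,$$
*where the supremum is over $m\ge1$, $A\in\sigma(\mathbf z_i:i\ge m+k)$ and $C\in\sigma(\mathbf z_i:i\le m)$ with $\mathbb P(C)>0$. We write $\Psi=1+2\sum_{k=1}^n\varphi(k)$.*

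For a non-negative loss $\ell$ and a parameter $\mathbf w\in\mathcal W\subset\mathbb R^d$, set
$$R_n(\mathbf w,\mathbf Z)=\frac1{n(n-1)}\sum_{i\ne j}\ell(\mathbf w,\mathbf z_i,\mathbf z_j),\qquad R(\mathbf w)=\iint\ell(\mathbf w,\mathbf z,\mathbf z')\,d\mu(\mathbf z)\,d\mu(\mathbf z').$$
An algorithm maps $\mathbf Z$ and independent randomness $U$ to a nonempty set $\mathcal W_{\mathbf Z,U}\subset\mathcal W$, its trajectory. The worst-case generalization error is
$$\mathcal G=\sup_{\mathbf w\in\mathcal W_{\mathbf Z,U}}\big(R(\mathbf w)-R_n(\mathbf w,\mathbf Z)\big).$$

### 3.2 Covering Numbers and Dimension

With $h=\lfloor n/2\rfloor$ and $\pi$ ranging over permutations of $\{1,\dots,n\}$, define the pseudo-metric
$$d_{\mathbf Z}(\mathbf w,\mathbf v)=\max_\pi\frac1h\sum_{i=1}^h\big|\ell(\mathbf w,\mathbf z_{\pi(i)},\mathbf z_{\pi(h+i)})-\ell(\mathbf v,\mathbf z_{\pi(i)},\mathbf z_{\pi(h+i)})\big|.\tag{1}$$
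The prefactor is printed as $\lceil2/n\rceil$ in Liu *et al.* [2025]. All our results hold with either choice.

**Definition 2.** *Let $\mathcal N(\delta)$ be the least number of closed $d_{\mathbf Z}$-balls of radius $\delta$, centered in $\mathcal W_{\mathbf Z,U}$, that cover $\mathcal W_{\mathbf Z,U}$. The Minkowski dimension is*
$$M=M^{d_{\mathbf Z}}(\mathcal W_{\mathbf Z,U})=\lim_{\delta\to0}\frac{\log\mathcal N(\delta)}{\log(1/\delta)}.$$

If the limit does not exist, we use the upper limit. Since $\mathcal N(\delta)\ge1$, we always have $M\ge0$.

## 4 Main Results

The hypotheses of Liu *et al.* [2025] are the following.

**Assumption 1.** *The loss is continuous and takes values in $[0,B]$, where $B>0$.*

**Assumption 2.** *The process is strictly stationary, and $\varphi(k)\le b_0\exp(-c_0k^{\gamma_0})$ for constants $b_0,\gamma_0>0$ and $c_0\ge0$.*

**Assumption 3.** *For every closed $C\subset\mathbb R^d$ and $\delta>0$, a minimal $\delta$-cover of $C\cap\mathcal W_{\mathbf Z,U}$ can be chosen measurably in the samples and in $U$.*

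### 4.1 Upper Bound with an Explicit Threshold

The first assertion below is Theorem 1 of Liu *et al.* [2025]. The second strengthens it.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\epsilon,\gamma,\zeta>0$. For each $n$ there is $\delta_{n,\gamma,\epsilon}>0$ such that, with probability at least $1-2\zeta-\gamma$,*
$$\mathcal G\le9B\Psi\sqrt{\frac{\log(2/\zeta)+(M+\epsilon)\log(1/\delta)}n}+2\delta\tag{2}$$
*for all $0<\delta<\delta_{n,\gamma,\epsilon}$. One may take*
$$\delta_{n,\gamma,\epsilon}=\exp\Big(-\frac n{81\Psi^2\epsilon}\Big).\tag{3}$$
*With this choice and $\zeta<1/2$, the conclusion holds for every realization of $(\mathbf Z,U)$ and requires only $0\le\ell\le B$.*

The proof is in *Technical appendix A.1*.

**Remark 1.** *Because $\Psi\ge1$, the smaller threshold $\exp(-n/(81\epsilon))$ also works, and it depends on $n$ and $\epsilon$ alone. Below (3), the right side of (2) exceeds $B$, so the inequality says nothing about generalization. The next subsection shows that this weakness belongs to the statement and cannot be removed by another proof.*

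### 4.2 Lower Bound and Optimality of the Threshold

Take $\mathcal Z=[0,1]$, suppressing a constant label.

**Theorem 2.** *Let $0<\beta<1$. Consider any stationary process with uniform marginal on $[0,1]$ and $\sum_k\varphi(k)<\infty$, for example an i.i.d. one. There are a loss that is Lipschitz in $\mathbf w\in\mathbb R$ and an empirical risk minimization algorithm, satisfying Assumptions 1 and 3, with the following properties.*

*(i) For every $n\ge2$ and every sample, $\mathcal W_{\mathbf Z,U}$ is a single point and $\mathcal G\ge\beta B$.*

*(ii) Fix $0<\theta<\beta$ and $\epsilon,\gamma,\zeta>0$ with $2\zeta+\gamma<1$. For all sufficiently large $n$, every threshold for which the first assertion of Theorem 1 holds satisfies*
$$\delta_{n,\gamma,\epsilon}\le\exp\Big(-\frac{\theta^2n}{81\Psi^2\epsilon}\Big).$$

The proof is in *Technical appendix A.2*. It is a pairwise variant of the classical fact that a sinusoid with one frequency parameter can memorize a sample [Vapnik, 1995]. Since $\theta$ can be arbitrarily close to $1$, the constant $81$ in (3) cannot be increased.

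**Remark 2.** *A stronger reading of Theorem 1 would take as threshold any $\delta_0\in(0,1)$ of the kind supplied by Egoroff's theorem, meaning that*
$$\mathbb P\big(\log\mathcal N(\delta)\le(M+\epsilon)\log(1/\delta)\ \text{ for all }\delta<\delta_0\big)\ge1-\gamma.\tag{4}$$
*That reading is false. In Theorem 2 we have $\mathcal N\equiv1$ and $M=0$, so every $\delta_0$ satisfies (4). Yet at $\delta=n^{-1/2}$ the right side of (2) tends to zero, while $\mathcal G\ge\beta B$ on every sample. The same example contradicts Corollary 2 of Liu et al. [2025], and shows that their rate $\mathcal O(\Psi\sqrt{\log(n)/n})$ needs an additional hypothesis. Adding finitely many earlier iterates changes nothing, since $M$ stays zero and $\mathcal G$ cannot decrease.*

### 4.3 Upper Bound at Every Scale

The example works because a single point can encode the sample. A standard way to account for this is the total mutual information
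$$I_\infty(X;Y)=\log\sup_A\frac{\mathbb P_{X,Y}(A)}{(\mathbb P_X\otimes\mathbb P_Y)(A)}\ \ge0.$$
With this term included, concentration is needed for only one parameter at a time.

**Lemma 1.** *Under Assumptions 1 and 2, for every fixed $\mathbf w$ and $u\ge1/2$,*
$$\mathbb P\Big(R(\mathbf w)-R_n(\mathbf w,\mathbf Z)>3B\Psi\sqrt{u/n}\Big)\le e^{-u}.$$

Suppose that $\mathcal W_{\mathbf Z,U}$ is compact, and take a minimal $\delta$-cover. In each ball, choose a point of $\mathcal W_{\mathbf Z,U}$ with the largest population risk. Such points exist because $R$ and $d_{\mathbf Z}$ are continuous. Call the resulting set $V_\delta$. In the spirit of Assumption 3, we require this choice to be measurable. For a finite trajectory $\{\mathbf w_t\}_{t=0}^T$, breaking all ties by time indices ensures this.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $V_\delta$ be as above. For each $\delta>0$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
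$$\mathcal G\le3B\Psi\sqrt{\frac{\log(2/\zeta)+\log\mathcal N(\delta)+I_\infty(\mathbf Z;V_\delta)}n}+2\delta.$$
*If $\delta<\delta_0$ with $\delta_0$ as in (4), then $\log\mathcal N(\delta)$ may be replaced by $(M+\epsilon)\log(1/\delta)$, with probability at least $1-\zeta-\gamma$.*

Lemma 1 and Theorem 3 are proved in *Technical appendices A.3 and A.4*.

**Remark 3.** *The covering and decoupling scheme is that of Dupuis et al. [2023, Theorem 3.5], who cover about $\sqrt n$ approximate level sets of $R$ separately. Choosing a maximizer of $R$ in each ball removes that step. As in their result, the selected set depends on the data through $d_{\mathbf Z}$ as well as through the trajectory. The information term may therefore be positive even for a fixed hypothesis set, and it may be infinite. We make no claim about (2) above the threshold (3) in the special case of a fixed hypothesis set.*

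## 5 Conclusions

The trajectory-dependent bound of Liu *et al.* [2025] follows in full from boundedness of the loss, and the threshold given by this argument is asymptotically optimal under their assumptions. Any convergence rate therefore needs further control of the algorithm or the hypothesis set. Theorem 3 provides one such control. Estimating its information term for concrete pairwise algorithms is left for future work.

## A Technical Appendix

### A.1 Proof of Theorem 1

If $\zeta\ge1/2$, then $1-2\zeta-\gamma<0$ and there is nothing to prove. Otherwise $\log(2/\zeta)>0$. For $\delta$ below the threshold (3), we have $\epsilon\log(1/\delta)>n/(81\Psi^2)$. Since $R\le B$, $R_n\ge0$ and $M\ge0$, every realization satisfies
$$\mathcal G\le B\le9B\Psi\sqrt{\frac{\epsilon\log(1/\delta)}n}\le9B\Psi\sqrt{\frac{\log(2/\zeta)+(M+\epsilon)\log(1/\delta)}n}+2\delta.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

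Write $\|x\|$ for the distance from $x\in\mathbb R$ to the nearest integer. Fix an integer $b\ge4/(1-\beta)$ and define
$$\ell(w,z,z')=B\min\big\{1,\ \max\{0,\ b\|w(z-z')\|-1\}\big\}.$$
This loss is continuous, takes values in $[0,B]$ and is $bB$-Lipschitz in $w$.

(i) We use Dirichlet's pigeonhole argument. Divide $[0,1)^n$ into $(2b)^n$ half-open cubes of side $1/(2b)$. Among the points $(kz_1,\dots,kz_n)\bmod1$ with $0\le k\le(2b)^n$, two lie in the same cube. The difference of their indices is a positive integer $a$ with
$$\|az_i\|\le\frac1{2b}\qquad(1\le i\le n).$$
Let the algorithm return the least such $a$, so that $\mathcal W_{\mathbf Z,U}=\{a\}$. This is a Borel function of $\mathbf Z$. Assumption 3 holds because a set with at most one point is its own minimal cover.

For all $i,j$ we have $\|a(z_i-z_j)\|\le1/b$. Hence $R_n(a,\mathbf Z)=0$, and $a$ minimizes the empirical risk. On the other hand, if $z,z'$ are independent and uniform, then $\|k(z-z')\|$ is uniform on $[0,1/2]$ for every positive integer $k$. The loss equals $B$ when this quantity is at least $2/b$. Therefore
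$$\mathcal G=R(a)\ge B(1-4/b)\ge\beta B.$$

(ii) Put $\eta_n=\exp(-\theta^2n/(81\Psi^2\epsilon))$. As $M=0$, the right side of (2) at $\delta=\eta_n$ is
$$B\sqrt{\theta^2+\frac{81\Psi^2\log(2/\zeta)}n}+2\eta_n.$$
Since $\Psi$ is bounded in $n$, this tends to $\theta B<\beta B$. By (i), for large $n$ inequality (2) fails at $\delta=\eta_n$ on every sample. It is required to hold with positive probability below the threshold, so $\delta_{n,\gamma,\epsilon}\le\eta_n$. $\blacksquare$

### A.3 Proof of Lemma 1

Let $\mathcal F_k=\sigma(\mathbf z_1,\dots,\mathbf z_k)$, with $\mathcal F_0$ trivial, and let $P_m$ be the law of $(\mathbf z_m,\dots,\mathbf z_n)$. Let $1\le k<m\le n$. Applying Definition 1 to a countable generating algebra shows that, almost surely, the conditional law of this vector given $\mathcal F_k$ is within $\varphi(m-k)$ of $P_m$ in total variation. Thus, for measurable $g$ with values in $[0,B]$,
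$$\Big|E\big[g(\mathbf z_1,\dots,\mathbf z_k,\mathbf z_m,\dots,\mathbf z_n)\mid\mathcal F_k\big]-\int g(\mathbf z_1,\dots,\mathbf z_k,\cdot)\,dP_m\Big|\le B\varphi(m-k).\tag{5}$$
Write $\ell_{ij}=\ell(\mathbf w,\mathbf z_i,\mathbf z_j)$, $R=R(\mathbf w)$ and $R_n=R_n(\mathbf w,\mathbf Z)$.

*Bias.* By (5), $|E\ell_{ij}-R|\le B\varphi(|i-j|)$. Each value of $|i-j|$ occurs for at most $2(n-1)$ ordered pairs. Since $nu\ge1$,
$$|ER_n-R|\le B\Psi/n\le B\Psi\sqrt{u/n}.\tag{6}$$

*Fluctuation.* Fix $k\ge1$. Each $E[\ell_{ij}\mid\mathcal F_k]$ lies in an interval with $\mathcal F_{k-1}$-measurable endpoints, whose length is:

- $0$, if $i,j<k$;
- $B$, if $k\in\{i,j\}$;
- $2B\varphi(m-k)$ otherwise, where $m$ is the least element of $\{i,j\}$ exceeding $k$.

The last case follows from (5), because $\ell_{ij}$ does not involve $\mathbf z_k$. Each index belongs to $2(n-1)$ ordered pairs. Hence the martingale increment $E[R_n\mid\mathcal F_k]-E[R_n\mid\mathcal F_{k-1}]$ lies in an $\mathcal F_{k-1}$-measurable interval of length at most $2B\Psi/n$.

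Hoeffding's lemma [Hoeffding, 1963] states that a centered variable $X$ confined to an interval of length $c$ satisfies $Ee^{\lambda X}\le e^{\lambda^2c^2/8}$ for all real $\lambda$. Applying it conditionally to the $n$ increments gives
$$Ee^{\lambda(ER_n-R_n)}\le e^{\lambda^2B^2\Psi^2/(2n)}.$$
Markov's inequality with $\lambda=nt/(B\Psi)^2$ yields $\mathbb P(ER_n-R_n>t)\le e^{-nt^2/(2B^2\Psi^2)}$. Take $t=2B\Psi\sqrt{u/n}$ and combine with (6). $\blacksquare$

### A.4 Proof of Theorem 3

The maximum in (1) is at least the average over $\pi$, and this average weights all ordered pairs equally [Hoeffding, 1963]. Therefore
$$|R_n(\mathbf w,\mathbf Z)-R_n(\mathbf v,\mathbf Z)|\le d_{\mathbf Z}(\mathbf w,\mathbf v).$$
Given $\mathbf w\in\mathcal W_{\mathbf Z,U}$, let $\mathbf v\in V_\delta$ be the point chosen from a ball containing $\mathbf w$. Then $R(\mathbf w)\le R(\mathbf v)$ and $d_{\mathbf Z}(\mathbf w,\mathbf v)\le2\delta$. It follows that
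$$\mathcal G\le\max_{\mathbf v\in V_\delta}\big(R(\mathbf v)-R_n(\mathbf v,\mathbf Z)\big)+2\delta.\tag{7}$$

We may assume that $I=I_\infty(\mathbf Z;V_\delta)$ is finite. Let $A$ be the set of pairs $(\mathbf Z,V)$, with $V$ finite and nonempty, for which
$$\max_{\mathbf v\in V}\big(R(\mathbf v)-R_n(\mathbf v,\mathbf Z)\big)>3B\Psi\sqrt{\frac{\log(2|V|/\zeta)+I}n}.$$
For each fixed $V$, Lemma 1 and a union bound show that this event has probability at most $\zeta e^{-I}$. Integrating over $V$ and using the definition of $I$ gives
$$\mathbb P_{\mathbf Z,V_\delta}(A)\le e^I\,(\mathbb P_{\mathbf Z}\otimes\mathbb P_{V_\delta})(A)\le\zeta.$$
Outside $A$, the first assertion follows from (7) and $|V_\delta|\le\mathcal N(\delta)$. Intersecting with the event in (4) gives the second. $\blacksquare$
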